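\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\n}{{\boldsymbol n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\sl #2.}\ }

\begin{document}

\title[Integrability threshold for bilinear controls]{The integrability threshold for bilinear controls of the Keller-Segel logistic model in $2D$ domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Keller-Segel system with logistic reaction is considered in a bounded planar domain, with a bilinear control $f$ in the chemical equation. Braz e Silva, Guill\'en-Gonz\'alez, Perusato and Rodr\'{\i}guez-Bellido treated controls in $L^{2+\eps}$. For nonnegative initial data in $L^2\times(H^1\cap L^\infty)$, we prove that a unique global weak solution exists whenever $f^2\log|f|/\log\log|f|$ is integrable on the set where $|f|$ is large. This growth cannot be replaced by any growth of smaller order. If the chemotactic coefficient and the initial density are nonzero, each such class, and in particular $L^2$, contains arbitrarily small controls that make the cell density blow up, even in the repulsive case. For a class of convex control costs, we derive the optimality system down to the threshold, and the existence of optimal controls strictly above it when the cost is coercive or the control set is bounded.
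\end{abstract}

\maketitle

\section{Introduction}

\subsection{The controlled model}
This paper determines how singular the control $f$ may be in the problem
\begin{equation}\label{KS}
\left\{\begin{array}{rcll}
\partial_t u-\Delta u+\kappa\nabla\cdot(u\nabla v)&=&ru-\mu u^2&\mbox{in }Q,\\
\partial_t v-\Delta v+v&=&u+f\,v\,1_{\Omega_c}&\mbox{in }Q,\\
\partial_\n u=\partial_\n v&=&0&\mbox{on }(0,T)\times\partial\Omega,\\
(u,v)(0)&=&(u_0,v_0)&\mbox{in }\Omega.
\end{array}\right.
\end{equation}
The set $\Omega\subset\R^2$ is a bounded connected domain of class $C^2$, $\Omega_c\subset\Omega$ is open and nonempty, $Q=(0,T)\times\Omega$ and $Q_c=(0,T)\times\Omega_c$. Cells of density $u$ are attracted ($\kappa>0$) or repelled ($\kappa<0$) by a chemical of concentration $v$. Controls are extended by zero outside $Q_c$, so that $1_{\Omega_c}$ can be dropped. Throughout the paper, $\kappa,r\in\R$, $\mu>0$ and
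\begin{equation}\label{data}
0\le u_0\in L^2(\Omega),\qquad 0\le v_0\in H^1(\Omega)\cap L^\infty(\Omega).
\end{equation}
With $H^2_\n=\{w\in H^2(\Omega):\partial_\n w=0\}$, we use the following spaces, each with its natural sum norm:
\begin{align*}
V_2&:=C([0,T];L^2)\cap L^2(H^1),\qquad W_2:=\{u\in V_2:\ \partial_tu\in L^2((H^1)')\},\\
X_2&:=\{v\in C([0,T];H^1)\cap L^2(H^2_\n):\ \partial_tv\in L^2(Q)\}.
\end{align*}

\begin{definition}\label{def}
Let $f\in L^2(Q_c)$. A weak solution of \eqref{KS} is a pair of nonnegative functions $(u,v)\in W_2\times X_2$ which takes the initial values, satisfies \eqref{KS}$_2$ a.e.\ in $Q$, and satisfies, for a.e.\ $t$,
\[
\langle\partial_tu,\phi\rangle+\int_\Omega(\nabla u-\kappa u\nabla v)\cdot\nabla\phi=\int_\Omega(ru-\mu u^2)\phi\qquad\forall\,\phi\in H^1(\Omega).
\]
\end{definition}

For a function $\Phi\ge0$, let $L^\Phi(Q_c)$ be the set of measurable $f$ with $\int_{Q_c}\Phi(|f|)<\infty$. The threshold will be given by
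\begin{equation}\label{Phi}
\Phi_*(\xi):=\xi^2\,\frac{\ell(\xi)}{\log\ell(\xi)},\qquad \ell(\xi):=\log(e^e+|\xi|).
\end{equation}
The price of the control is measured by an even, convex function $\Psi\in C^1(\R)$ such that
\begin{equation}\label{Psi}
0<4\Psi(\xi)\le\Psi(2\xi)\le C\,\Psi(\xi)\qquad\forall\,\xi\ne0.
\end{equation}
Examples are $|\xi|^p/p$ with $p\ge2$, $\xi^2\ell(\xi)$, and $\Phi_*$. Under \eqref{Psi}, $L^\Psi(Q_c)$ with the Luxemburg norm is a reflexive Banach space embedded in $L^2(Q_c)$, and its bounded sets are those on which $\int\Psi(f)$ is bounded \cite{RR}. Given a nonempty closed convex set $\mathcal F\subset L^\Psi(Q_c)$, targets $u_d,v_d\in L^2(Q)$ and weights $\gamma_u,\gamma_v,\gamma_f\ge0$, the optimal control problem reads
\begin{equation}\label{OC}
\left\{\begin{array}{l}
\mbox{minimize }\ \displaystyle J:=\frac{\gamma_u}2\int_Q|u-u_d|^2+\frac{\gamma_v}2\int_Q|v-v_d|^2+\gamma_f\int_{Q_c}\Psi(f)\\[3mm]
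\mbox{over all $(u,v,f)$ with $f\in\mathcal F$ and $(u,v)$ a weak solution of \eqref{KS}.}
\end{array}\right.
\end{equation}

\subsection{Previous results}
Without control, every $\mu>0$ rules out blow-up in two dimensions \cite{OTYM}, and somewhat weaker damping is enough \cite{Xiang}. Orlicz spaces have been used for planar chemotaxis with logistic sources in \cite{Le}. In systems without logistic term, an additive external source of chemoattractant was studied in \cite{TW,Black1,Black2}; singular sources can produce blow-up there.

Bilinear control of chemo-repulsion was analyzed in \cite{GMR2} for $2D$ domains, with $f\in L^4$, and in \cite{GMR3} for $3D$ domains. The work closest to ours is that of Braz e Silva, Guill\'en-Gonz\'alez, Perusato and Rodr\'{\i}guez-Bellido \cite{BGPR}. For $p>2$ close to $2$, $f\in L^p(Q_c)$ and $v_0\in W^{2-2/p,p}(\Omega)$, they proved that \eqref{KS} has a unique weak solution. They also obtained optimal controls and an optimality system for $\Psi(\xi)=|\xi|^p/p$. More recently, a $3D$ chemo-repulsion model was treated in \cite{GMRV}. There, solutions in a weaker sense exist for $f\in L^{5/2}(Q_c)$, while uniqueness and optimality conditions are proved for $f\in L^{5/2}(L^{5/2+\eps})$ under a regularity criterion on $u$. Bounded controls acting on the sensitivity of the planar logistic model are the subject of \cite{SWY}.

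We know of no well-posedness result for \eqref{KS} in an Orlicz class beyond the spaces $L^p(Q_c)$, $p>2$, and of no counterexample in $L^2(Q_c)$. The latter is the scale-invariant Lebesgue space for a potential in the planar heat equation. For $f\in L^2(Q_c)$ the function $v$ may be unbounded, and one loses the bound for $\nabla v$ in $L^4(Q)$ on which the estimates for $u$ rest.

\subsection{Main contributions of the paper}
We say that a set $\mathcal B\subset L^{\Phi_*}(Q_c)$ has \emph{uniformly small tails} if
\[
\lim_{N\to\infty}\ \sup_{f\in\mathcal B}\int_{\{|f|>N\}}\Phi_*(f)=0 .
\]
The first result extends \cite[Theorem 1.2]{BGPR}.

\begin{theorem}\label{T1}
Assume \eqref{data}. For every $f\in L^{\Phi_*}(Q_c)$, problem \eqref{KS} has a unique weak solution. These solutions are bounded in $W_2\times X_2$ when $f$ ranges over a set with uniformly small tails.

More generally, there is $\eps_*=\eps_*(\Omega,T)>0$ such that a unique weak solution exists whenever
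\begin{equation}\label{split}
|f|\le a+h,\qquad \|a\|_{L^2(0,T;L^p(\Omega))}\le R,\qquad \int_Q\Phi_*(h)\le\eps_*,
\end{equation}
for some $a,h\ge0$, $p\in(2,\infty)$ and $R>0$. In that case
\begin{equation}\label{bound}
\|(u,v)\|_{W_2\times X_2}\le\mathcal K\big(p,R,r,\mu,\kappa,\Omega,T,\|u_0\|_{L^2},\|v_0\|_{H^1\cap L^\infty}\big).
\end{equation}
\end{theorem}

The second result shows that $\Phi_*$ cannot be replaced by a function of smaller order, and that the condition on the tails cannot be replaced by boundedness in $L^{\Phi_*}(Q_c)$.

\begin{theorem}\label{T2}
Assume \eqref{data}, $u_0\not\equiv0$ and $\kappa\ne0$.
\begin{itemize}
\item[(a)] Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(0)=0$ and $\Phi(\xi)/\Phi_*(\xi)\to0$ as $\xi\to\infty$. For all $T_0\in(0,T]$ and $\eps>0$ there is a control $f$, bounded on $(0,t)\times\Omega_c$ for each $t<T_0$, such that
\[
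\int_{Q_c}\big(f^2+\Phi(|f|)\big)<\eps
\]
and the corresponding solution on $[0,T_0)$ satisfies
\[
\limsup_{t\uparrow T_0}\|u(t)\|_{L^q(\Omega)}=\infty\quad\forall\,q>1,\qquad \int_0^{T_0}\!\!\int_\Omega u^q=\infty\quad\forall\,q>2 .
\]
In particular, \eqref{KS} has no weak solution on $(0,T)$ for this control.
\item[(b)] There are $f_j\in L^\infty(Q_c)$ with $\sup_j\int_{Q_c}\Phi_*(f_j)<\infty$ whose solutions satisfy $\|u_j\|_{L^q(Q)}\to\infty$ for all $q>2$.
\end{itemize}
\end{theorem}

For instance, let $\kappa\neq0$, $u_0\not\equiv0$ and $\alpha\ge0$. Then \eqref{KS} is solvable for all $f$ with $\int f^2\log^\alpha(e+|f|)<\infty$ if and only if $\alpha\ge1$. The ranges of $q$ in Theorem \ref{T2} are the largest possible, since $u$ always stays bounded in $L^\infty(L^1)\cap L^2(Q)$; see \eqref{mass}.

The last two theorems concern problem \eqref{OC}.

\begin{theorem}\label{T3}
Assume \eqref{data} and \eqref{Psi}, and let $\gamma_f>0$ or $\mathcal F$ be bounded in $L^\Psi(Q_c)$. Suppose also that $\Psi(\xi)/\Phi_*(\xi)\to\infty$ as $\xi\to\infty$, or that $\mathcal F\subset L^{\Phi_*}(Q_c)$ has uniformly small tails. Then \eqref{OC} has a global optimal solution.
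\end{theorem}

An admissible triple $(\tilde u,\tilde v,\tilde f)$ is called a local optimal solution if it minimizes $J$ among the admissible triples whose control lies in some $L^\Psi$-neighborhood of $\tilde f$.

\begin{theorem}\label{T4}
Assume \eqref{data}, \eqref{Psi} and $\liminf_{\xi\to\infty}\Psi(\xi)/\Phi_*(\xi)>0$. Let $(\tilde u,\tilde v,\tilde f)$ be a local optimal solution of \eqref{OC}. Then the adjoint problem
\begin{equation}\label{adj}
\left\{\begin{array}{rcl}
-\partial_t\lambda-\Delta\lambda-\kappa\nabla\tilde v\cdot\nabla\lambda+(2\mu\tilde u-r)\lambda-\eta&=&\gamma_u(\tilde u-u_d),\\
-\partial_t\eta-\Delta\eta+\eta+\kappa\nabla\cdot(\tilde u\nabla\lambda)-\tilde f\eta&=&\gamma_v(\tilde v-v_d),\\
\partial_\n\lambda=\partial_\n\eta=0,\qquad\lambda(T)=\eta(T)&=&0,
\end{array}\right.
\end{equation}
with the problem for $\eta$ understood variationally, has a unique solution $(\lambda,\eta)\in X_2\times V_2$, and
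\begin{equation}\label{VI}
\int_{Q_c}\big(\gamma_f\Psi'(\tilde f)+\tilde v\,\eta\big)(f-\tilde f)\ge0\qquad\forall\,f\in\mathcal F .
\end{equation}
\end{theorem}

\begin{remark}
The data, controls and costs of \cite{BGPR} are covered by Theorems \ref{T1}, \ref{T3} and \ref{T4}, and the states coincide by uniqueness. If $\tilde f\in L^2(L^p)$ with $p>2$, then $\tilde f\eta\in L^2((H^1)')$, so that $\eta\in W_2$ as in \cite{BGPR}. Below the threshold, optimal solutions may fail to exist even for bounded $\mathcal F$ (Corollary \ref{noopt}). We do not decide whether they always exist when $\Psi=\Phi_*$, or when $\Psi(\xi)=\xi^2/2$ and $\gamma_f>0$.
\end{remark}

The proof of Theorem \ref{T1} bounds $v$ by the exponential of a heat potential, using a Hopf-Cole supersolution. Exponential bounds of this type are known for Schr\"odinger operators; see \cite{FNV}. The potential is estimated by a parabolic counterpart of the double exponential integrability studied by Edmunds, Gurka and Opic \cite{EGO}, and the argument is closed by the logistic dissipation in the usual entropy inequality. For Theorem \ref{T2}, the control first lifts $v$ to a high plateau. On the plateau, any fixed self-similar drift can be created at low cost, whatever the sign of $\kappa$. The concentration of $u$ is then detected by a logarithmic functional, in the spirit of Nash \cite{Nash} and of relative entropy estimates for Fokker-Planck equations \cite{BRS}.

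Section \ref{S2} collects the linear theory and the facts needed about bounded controls. Sections \ref{S3}, \ref{S4}, \ref{S5} and \ref{S6} prove the four theorems in the order stated.

\section{Preliminary results}\label{S2}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $A=I-\Delta$ with domain $H^2_\n$. The inequality
\begin{equation}\label{Lady}
\|w\|_{L^4}^2\le C\|w\|\,\|w\|_{H^1}
\end{equation}
gives $V_2\hookrightarrow L^4(Q)$ and $X_2\hookrightarrow L^4(W^{1,4})$. Interpolation between $D(A^{1/2})=H^1$ and $D(A)\hookrightarrow H^2$ gives $D(A^{3/4})\hookrightarrow H^{3/2}\hookrightarrow W^{1,4}$, hence
\begin{equation}\label{frac}
\|\nabla w\|_{L^4}\le C\|A^{3/4}w\|.
\end{equation}
The Neumann heat semigroup is positive, is contractive in $L^1$ and $L^\infty$, and satisfies (see \cite{Ou})
\begin{equation}\label{ultra}
\|e^{t\Delta}w\|_{L^\infty}\le Ct^{-1/2}\|w\|,\qquad 0<t\le T.
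\end{equation}
We set $\G g(t):=\int_0^te^{(t-t')\Delta}g(t')\,dt'$.

\begin{theorem}[see \cite{LSU,LM}]\label{lin}
The Neumann problem for $\partial_tw-\Delta w=g$, or for $\partial_tw+Aw=g$, with $w(0)=w_0$, has a unique solution
\begin{itemize}
\item in $X_2$, if $w_0\in H^1$ and $g\in L^2(Q)$;
\item in $W_2$, if $w_0\in L^2$ and $g\in L^2((H^1)')$;
\item in $V_2$, if $w_0\in L^2$ and $g\in L^2((H^1)')+L^{4/3}(Q)$.
\end{itemize}
In each case the solution operator is bounded, uniformly over subintervals of $(0,T)$.
\end{theorem}

The third case follows from the second by the energy identity, \eqref{Lady} and density.

In Section \ref{S4} we shall need an additive source. For $g\in L^2(Q)$, we denote by \eqref{KS}$^g$ the problem \eqref{KS} with $g$ added to the right-hand side of the chemical equation. The next lemma gives uniqueness for all $f\in L^2(Q)$.

\begin{lemma}\label{stab}
Let $(u_i,v_i)\in W_2\times X_2$, $i=1,2$, solve \eqref{KS}$^g$ with controls $f_i\in L^2(Q)$, the same $g$ and the same initial data. Then
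\[
\|u_1-u_2\|_{L^2(Q)}+\|v_1-v_2\|_{V_2}\le C\|f_1-f_2\|_{L^2(Q)},
\]
where $C$ is bounded when the triples $(u_i,v_i,f_i)$ are bounded in $W_2\times X_2\times L^2(Q)$.
\end{lemma}

\begin{proof}
The differences $U=u_1-u_2$ and $V=v_1-v_2$ satisfy
\begin{align*}
\partial_tU+AU&=-\kappa\nabla\cdot(U\nabla v_1+u_2\nabla V)+\big(1+r-\mu(u_1+u_2)\big)U,\\
\partial_tV+AV&=U+f_1V+(f_1-f_2)v_2 .
\end{align*}
Let $Z=A^{-1}U$ and $m=1+\|u_1\|_{L^4}+\|u_2\|_{L^4}+\|\nabla v_1\|_{L^4}\in L^4(0,T)$. By \eqref{Lady}, $\|Z\|_{W^{1,4}}^2\le C\|Z\|_{H^1}\|U\|$. Testing the equations by $Z$ and $V$, we get
\begin{align*}
\frac12\frac d{dt}\|Z\|_{H^1}^2+\|U\|^2&\le Cm\,(\|U\|+\|\nabla V\|)\,\|Z\|_{W^{1,4}}\\
&\le\tfrac14\big(\|U\|^2+\|V\|_{H^1}^2\big)+Cm^4\|Z\|_{H^1}^2,\\
\frac12\frac d{dt}\|V\|^2+\|V\|_{H^1}^2&\le\tfrac14\big(\|U\|^2+\|V\|_{H^1}^2\big)+C(1+\|f_1\|^2)\|V\|^2\\
&\quad+C\|v_2\|_{H^1}^2\|f_1-f_2\|^2 .
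\end{align*}
It remains to add the two inequalities and apply Gronwall's lemma.
\end{proof}

The estimates for $u$ in the next lemma are those of \cite[Lemma 3.2]{BGPR}.

\begin{lemma}\label{bdd}
Let $f\in L^\infty(Q)$ and $g\in L^2(Q)$. Then \eqref{KS}$^g$ has a unique solution $(u,v)\in W_2\times X_2$. One has $u\ge0$, and also $v\ge0$ if $g=0$. Moreover,
\begin{align}
\|u\|_{L^\infty(L^1)}+\|u\|_{L^2(Q)}&\le C(r,\mu,T,\|u_0\|_{L^1}),\label{mass}\\
\|u\|_{W_2}&\le C(r,\mu,\kappa,\Omega,T,\|u_0\|,\|\nabla v\|_{L^4(Q)}),\label{uW}
\end{align}
with constants nondecreasing in $T$ and in the norms displayed.
\end{lemma}

\begin{proof}
On a time interval $I$ of length $\delta$, with initial values in $L^2\times H^1$, write the problem for $y=(u,v)$ as $y=y^0+\mathcal Ly+B(y,y)$ in the space $L^4(I;L^4)\times L^4(I;W^{1,4})$. Here $y^0$ solves the two heat equations with the given initial values and the source $g$. The operator $\mathcal L$ accounts for $ru$ and $u+fv$, and $B$ for $-\kappa\nabla\cdot(u\nabla v)-\mu u^2$. By Theorem \ref{lin} and H\"older's inequality, $\|\mathcal L\|\le C\delta^{1/4}$ and $\|B\|\le C$, while the norm of $y^0$ tends to $0$ with $\delta$. The contraction principle gives a local solution, which lies in $W_2\times X_2$ and is unique by Lemma \ref{stab}.

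Testing by $u_-=\min\{u,0\}$ gives
\[
\frac d{dt}\|u_-\|^2\le C\big(1+\|\nabla v\|_{L^4}^4+\|u\|^2\big)\|u_-\|^2,
\]
so $u\ge0$. If $g=0$, testing by $v_-$ gives $v\ge0$. The test functions $1$ and $u$ yield
\[
\frac d{dt}\int_\Omega u+\mu\|u\|^2=r\int_\Omega u,\qquad \frac d{dt}\|u\|^2+\|\nabla u\|^2\le C\big(1+\|\nabla v\|_{L^4}^4\big)\|u\|^2 .
\]
The first relation implies \eqref{mass}. The second bounds $u$ in $V_2$, hence $u\nabla v$ and $u^2$ in $L^2(Q)$, and \eqref{uW} follows. Testing the chemical equation by $Av$,
\begin{equation}\label{vH1}
\frac d{dt}\|v\|_{H^1}^2+\|Av\|^2\le\|u+fv+g\|^2 .
\end{equation}
Since $f$ is bounded, \eqref{mass} and \eqref{vH1} bound $v$ in $X_2$ up to the maximal time of existence, and \eqref{uW} then bounds $u$ in $W_2$. Thus $(u,v)$ has a limit in $L^2\times H^1$ at that time, and the solution extends to $[0,T]$.
\end{proof}

\begin{lemma}\label{closed}
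Let $f_m\rightharpoonup f$ in $L^2(Q_c)$, and let $(u_m,v_m)$ be weak solutions of \eqref{KS} with controls $f_m$, bounded in $W_2\times X_2$. Then a subsequence converges, weakly in $W_2\times X_2$ and strongly in $L^2(Q)^2$, to a weak solution with control $f$.
\end{lemma}

\begin{proof}
Take a subsequence converging weakly in $W_2\times X_2$ to $(u,v)$. The signs and the initial values are preserved. By the Aubin-Lions lemma \cite{Simon}, $u_m\to u$ in $L^2(Q)$ and $v_m\to v$ in $L^2(H^1)$. Hence $u_m\nabla v_m\to u\nabla v$ and $u_m^2\to u^2$ in $L^1(Q)$, and also weakly in $L^2(Q)$, where these sequences are bounded. Finally, $f_mv_m\rightharpoonup fv$ in $L^1(Q)$. This allows us to pass to the limit in both equations.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

The quotient $\Phi_*(\xi)/\xi^2$ is nondecreasing on $(0,\infty)$. Directly from \eqref{Phi}, for $\xi\ge0$ and $M\ge1$,
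\begin{equation}\label{prop}
\xi^2\le\Phi_*(\xi)\le\xi^2\ell(\xi),\qquad\Phi_*(2\xi)\le8\Phi_*(\xi),\qquad\Phi_*(\xi/M)\le M^{-2}\Phi_*(\xi).
\end{equation}

\subsection{Estimates for the chemical equation}
In this subsection, constants depend only on $\Omega$ and $T$. Although $\G$ does not map $L^2(Q)$ into $L^\infty(Q)$, the following bound holds.

\begin{lemma}\label{hardy}
For all $w\in X_2$, \ $\|\G(|\nabla w|^2)\|_{L^\infty(Q)}\le C\|w\|_{X_2}^2$.
\end{lemma}

\begin{proof}
Let $w_j(t)$ be the coefficients of $w(t)$ in an orthonormal basis of eigenfunctions of $A$, with eigenvalues $\nu_j\ge1$. By \eqref{ultra} and \eqref{frac},
\[
\|\G(|\nabla w|^2)(t)\|_{L^\infty}\le C\int_0^t\frac{\|\nabla w(t')\|_{L^4}^2}{\sqrt{t-t'}}\,dt'\le C\sum_j\nu_j^{3/2}\int_0^t\frac{w_j(t')^2}{\sqrt{t-t'}}\,dt' .
\]
Split the $j$-th integral at $t-t'=1/\nu_j$. The $j$-th term of the sum is then at most $2\nu_j\sup w_j^2+\nu_j^2\int_0^Tw_j^2$. Moreover,
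\[
\nu_j\sup w_j^2\le\nu_jw_j(0)^2+\int_0^T\big(\nu_j^2w_j^2+|w_j'|^2\big).
\]
Summation in $j$ completes the proof.
\end{proof}

The precise form of $\Phi_*$ is used in the next lemma.

\begin{lemma}\label{dexp}
There are $\eps_1\in(0,1]$ and $C$ such that, for every $F\ge0$,
\[
\int_Q\Phi_*(F)\le\eps_1\quad\Longrightarrow\quad\int_QF^2e^{2\G F}\le C .
\]
\end{lemma}

\begin{proof}
Let $R_k=\exp(2^k)$ for $k\ge0$, so that $R_{k+1}=R_k^2$. For $k\ge1$ put $F_k=F1_{\{R_{k-1}<F\le R_k\}}$ and $\alpha_k^2=\int_Q\Phi_*(F_k)$. Then $\sum_k\alpha_k^2\le\eps_1$, and
\begin{equation}\label{layer}
\xi^2\le Ck\,2^{-k}\,\Phi_*(\xi)\qquad\mbox{for }\xi\ge R_{k-1}.
\end{equation}
In the integral defining $\G F_k$, use the $L^\infty$-contractivity where $t-t'<R_k^{-2}$. Elsewhere, use \eqref{ultra} and the Cauchy-Schwarz inequality. Together with \eqref{layer}, this gives
\[
\G F_k\le R_k^{-1}+C\big(\log_+(TR_k^2)\big)^{1/2}\|F_k\|_{L^2(Q)}\le R_k^{-1}+C_1\sqrt k\,\alpha_k .
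\]
Since $\sum_{k\le n}\sqrt k\,\alpha_k\le n\sqrt{\eps_1}$, it follows that
\[
\G\big(F1_{\{F\le R_n\}}\big)\le eT+1+C_1n\sqrt{\eps_1}.
\]
Fix $\eps_1\le1$ with $C_1\sqrt{\eps_1}\le\frac14\log2$. The remaining part of $F$ satisfies
\[
\big\|\G\big(F1_{\{F>R_n\}}\big)\big\|_{L^1(Q)}\le TR_n^{-1}\|F\|_{L^2(Q)}^2\le T/R_n .
\]
By Chebyshev's inequality, the decreasing sets $E_n=\{\G F>eT+2+\frac n4\log2\}$ have measure $|E_n|\le T/R_n$. For $n\ge2$, using \eqref{layer} again,
\[
\int_{E_n}F^2\le R_{n-2}^2|E_n|+\int_{\{F>R_{n-2}\}}F^2\le\frac T{R_{n-1}}+Cn2^{-n}\le Cn2^{-n}.
\]
Outside $E_{n+1}$ we have $e^{2\G F}\le C2^{n/2}$. Up to a null set, $Q$ is the union of $Q\setminus E_2$ and the sets $E_n\setminus E_{n+1}$, $n\ge2$. Therefore
\[
\int_QF^2e^{2\G F}\le C+C\sum_{n\ge2}n\,2^{-n/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{super}
There is $\eps_2\in(0,\eps_1]$ with the following property. Let $M>0$, $0\le N\in L^\infty(0,T)$ and $0\le F\in L^4(Q)$ with $\int_QF^2\le\eps_2$. If $v\in X_2$ satisfies
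\[
\partial_tv-\Delta v\le(N+F)\max\{v,M\}\quad\mbox{in }Q,\qquad v(0)\le M,
\]
then $v\le M\exp\big(1+\|N\|_{L^1(0,T)}+\G F\big)$ in $Q$.
\end{lemma}

\begin{proof}
By Theorem \ref{lin} and the embedding $X_2\hookrightarrow L^4(W^{1,4})$,
\[
\|\G F\|_{X_2}\le C_2\sqrt{\eps_2},\qquad\|\G(\nabla w_1\cdot\nabla w_2)\|_{X_2}\le C\|w_1\|_{X_2}\|w_2\|_{X_2}.
\]
For small $\eps_2$, the map $w\mapsto\G(F+|\nabla w|^2)$ is thus a contraction of the ball of radius $2C_2\sqrt{\eps_2}$ in $X_2$. Let $w$ be its fixed point. After decreasing $\eps_2$, Lemma \ref{hardy} gives
\[
0\le w\le\G F+1 .
\]
As $F\in L^4(Q)$, \eqref{ultra} shows that $w$ is bounded. Hence $\bar v:=M\exp(w+\int_0^tN)$ belongs to $X_2$, and
\[
\partial_t\bar v-\Delta\bar v=(N+F)\bar v,\qquad\bar v\ge M .
\]
The function $y=(v-\bar v)_+$ vanishes at $t=0$, and $\max\{v,M\}-\bar v\le y$. Consequently,
\[
\frac12\frac d{dt}\|y\|^2+\|\nabla y\|^2\le\int_\Omega(N+F)y^2\le\|\nabla y\|^2+C(1+N+\|F\|^2)\|y\|^2 .
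\]
Gronwall's lemma gives $y=0$, that is, $v\le\bar v$.
\end{proof}

\subsection{Existence and uniqueness}
Set $\eps_*:=\eps_2/192$.

\begin{lemma}\label{apriori}
If $f\in L^\infty(Q_c)$ satisfies \eqref{split}, then the solution given by Lemma \ref{bdd} with $g=0$ satisfies \eqref{bound}.
\end{lemma}

\begin{proof}
We denote by $K$ constants with the dependence allowed in \eqref{bound}. Truncating $a$ and $h$ at the level $\|f\|_{L^\infty}$, we may assume that they are bounded. The quantity
\[
D:=\int_Qu^2\ell(u)
\]
is finite, because $u\in L^4(Q)$.

\step1{Splitting of $a$}
Let $\delta=(p-2)/2$ and $N(t)=N_0(1+\|a(t)\|_{L^p}^2)$ with $N_0\ge1$, and put $a_1=a1_{\{a>N(t)\}}$. Since $\Phi_*(\xi)\le C_p\xi^{p-\delta}$ for $\xi\ge1$, and $p-2\delta=2$,
\[
\int_\Omega\Phi_*(a_1(t))\le C_pN(t)^{-\delta}\|a(t)\|_{L^p}^p\le C_pN_0^{-\delta}\|a(t)\|_{L^p}^2 .
\]
We fix $N_0=N_0(p,R,\eps_*)$ so that $\int_Q\Phi_*(a_1)\le\eps_*$. Then $\|N\|_{L^1(0,T)}\le K$.

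\step2{Bound of $v$ in terms of $D$}
Define
\[
M:=\big(1+\|v_0\|_{L^\infty}^2+D/\eps_*\big)^{1/2},\qquad F:=a_1+h+u/M\in L^4(Q).
\]
By \eqref{prop},
\[
\int_QF^2\le\int_Q\Phi_*(F)\le64\big(2\eps_*+M^{-2}D\big)\le\eps_2 .
\]
Furthermore, $\partial_tv-\Delta v\le u+|f|v\le(N+F)\max\{v,M\}$. Lemma \ref{super} gives $0\le v\le KMe^{\G F}$. Since $h\le F$, Lemma \ref{dexp} yields
\[
\|hv\|_{L^2(Q)}\le KM .
\]
The right-hand side of \eqref{vH1} is at most $3\|u\|^2+3\|hv\|^2+K\|a\|_{L^p}^2\|v\|_{H^1}^2$. By \eqref{mass}, Gronwall's lemma and the equation for $\partial_tv$,
\begin{equation}\label{vD}
\|v\|_{X_2}\le K\big(1+\sqrt D\big).
\end{equation}

\step3{Bound of $D$}
For $\xi\ge0$, let $H(\xi)=\int_0^\xi\ell(y)\,dy$ and $b(\xi)=\int_0^\xi y\,\ell'(y)\,dy$, so that $0\le b(\xi)\le\xi$. Test the cell equation by $\ell(u)\in L^2(H^1)$ and integrate the chemotactic term by parts:
\[
\int_\Omega H(u(T))+\int_Q\ell'(u)|\nabla u|^2+\mu D=\int_\Omega H(u_0)+r\int_Qu\,\ell(u)-\kappa\int_Qb(u)\Delta v .
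\]
By \eqref{mass} and \eqref{vD},
\[
\mu D\le K+|\kappa|\,\|u\|_{L^2(Q)}\|\Delta v\|_{L^2(Q)}\le K\big(1+\sqrt D\big).
\]
Hence $D\le K$. Now \eqref{vD} and \eqref{uW} give \eqref{bound}.
\end{proof}

Let $f$ be any control satisfying \eqref{split}. Its truncations $f1_{\{|f|\le m\}}$ satisfy \eqref{split} with the same $a$ and $h$, and converge to $f$ in $L^2(Q_c)$. Lemmas \ref{apriori} and \ref{closed} provide a weak solution satisfying \eqref{bound}, which is unique by Lemma \ref{stab}.

Finally, every $f\in L^{\Phi_*}(Q_c)$ satisfies \eqref{split} with $a$ equal to a large constant $N$ and $h=|f|1_{\{|f|>N\}}$. On a set with uniformly small tails, a single $N$ serves for all $f$. This proves Theorem \ref{T1}.

\section{Proof of Theorem \ref{T2}}\label{S4}

We may assume $0\in\Omega_c$. For part (b) we take $T_0=T$. We use the variables
\[
s=T_0-t,\qquad\tau=\log(1/s),\qquad y=x/\sqrt s .
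\]
Fix $0<s_0<\min\{T_0/2,1/e\}$ with $\{|x|^2\le2s_0\}\subset\Omega_c$, and set
\[
\tau_0=\log(1/s_0),\qquad\mathcal C=\{(t,x):\ 0<s\le s_0,\ |x|^2\le2s_0\}.
\]
A \emph{profile} is a nonnegative function $\Theta\in C^\infty([0,T_0)\times\overline\Omega)$ vanishing outside $\mathcal C$. The constants in this section do not depend on the profile.

\subsection{The control associated to a profile}
Let $\Theta$ be a profile and $g=\partial_t\Theta+A\Theta$. Apply Lemma \ref{bdd} with zero control and source $g$ on every $[0,t]$, $t<T_0$. This gives a pair $(u,v)$ on $[0,T_0)$. The function $z=v-\Theta$ solves
\[
\partial_tz+Az=u,\qquad z(0)=v_0 .
\]
Thus $z\ge0$. By \eqref{mass} and Theorem \ref{lin},
\begin{equation}\label{uz}
\int_0^{T_0}\!\!\int_\Omega\big(u^2+|\nabla z|^4\big)\le C .
\end{equation}

For $t\le T_0-s_0$, the pair $(u,z)$ is the uncontrolled solution $(u^0,v^0)$. Since $\frac d{dt}(e^t\int_\Omega v^0)=e^t\int_\Omega u^0$ and $u_0\not\equiv0$, we have $v^0(T_0/2)\not\equiv0$. By the strong maximum principle,
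\[
z(t)\ge e^{-(t-T_0/2)A}v^0(T_0/2)\ge c_0>0\qquad\mbox{on }\mathcal C .
\]
Define $f=g/v$ on $\mathcal C$, and $f=0$ on the rest of $Q$. Then $fv=g$ for $t<T_0$, and
\begin{equation}\label{fTheta}
|f|\le C\,\frac{|\partial_t\Theta+A\Theta|}{1+\Theta}.
\end{equation}
So, for each $t<T_0$, the control $f$ is bounded on $(0,t)\times\Omega_c$, and $(u,v)$ is the unique weak solution of \eqref{KS} on $(0,t)$ with this control.

\subsection{A lower bound for the cell density}
Let $P(y)=c\,(1-|y|^2)_+^4$, normalized by $\int P=1$. On the unit ball $B_1$ define
\[
Y(y)=\nabla\Big(\log P(y)-\frac{|y|^2}4\Big),
\]
and note that $\int P|Y|^2<\infty$. For $0<s\le s_0$, put $\varphi(t,x)=s^{-1}P(x/\sqrt s)$, which is a probability density on $\Omega$, and
\[
\mathcal E(\tau)=\int_{B_1}P(y)\,\big|Y(y)-\kappa\sqrt s\,\nabla\Theta(t,\sqrt s\,y)\big|^2\,dy .
\]

\begin{lemma}\label{ent}
For every profile and every $\tau\ge\tau_0$,
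\[
L(t):=\int_\Omega\varphi(t)\log u(t)\ \ge\ \tau-\frac12\int_{\tau_0}^\tau\mathcal E(\tau')\,d\tau'-C\sqrt\tau .
\]
\end{lemma}

\begin{proof}
We first check that $u$ is continuous and positive in $(0,T_0)\times\Omega$. There, $\partial_tv-\Delta v=u+g-v\in L^4_{loc}$, so interior parabolic regularity \cite{LSU} gives $\nabla v\in L^q_{loc}$ for all $q<\infty$. We use the following result of Aronson and Serrin \cite{AS}. In two space dimensions, a nonnegative weak solution of $\partial_tu=\nabla\cdot(\nabla u-u\boldsymbol a)+cu$, with $|\boldsymbol a|^2,c\in L^q_{loc}$ for some $q>2$, is locally H\"older continuous and satisfies the parabolic Harnack inequality. This applies with $\boldsymbol a=\kappa\nabla v$ and $c=r-\mu u$. If $u$ vanished at an interior point, it would vanish identically at all earlier times, which is impossible because $u_0\not\equiv0$.

In particular, $\varphi/u$ is an admissible test function and $L$ is locally absolutely continuous. The value $L(T_0-s_0)$ is finite and does not depend on $\Theta$. On $\{\varphi>0\}$ put
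\[
\boldsymbol b=-\frac x{2s},\qquad\boldsymbol q=\nabla\log\varphi,\qquad\boldsymbol\zeta=\nabla\log u-\boldsymbol q .
\]
Direct computation gives
\[
\partial_t\varphi+\nabla\cdot(\varphi\boldsymbol b)=0,\qquad\int_\Omega\varphi\,\boldsymbol b\cdot\boldsymbol q=\frac1s,\qquad\nabla\frac\varphi u=-\frac\varphi u\,\boldsymbol\zeta .
\]
Therefore
\begin{align*}
L'&=\int_\Omega\varphi\,\boldsymbol b\cdot(\boldsymbol\zeta+\boldsymbol q)+\int_\Omega\varphi\,(\boldsymbol\zeta+\boldsymbol q-\kappa\nabla v)\cdot\boldsymbol\zeta+\int_\Omega\varphi\,(r-\mu u)\\
&\ge\frac1s-\frac14\int_\Omega\varphi\,|\boldsymbol b+\boldsymbol q-\kappa\nabla v|^2-|r|-\mu\int_\Omega\varphi u .
\end{align*}
As $\boldsymbol b+\boldsymbol q=s^{-1/2}Y(y)$ and $v=\Theta+z$, we arrive at
\[
L'\ge\frac1s\Big(1-\frac{\mathcal E}2\Big)-|r|-\int_\Omega\varphi\Big(\mu u+\frac{\kappa^2}2|\nabla z|^2\Big).
\]
Integrate from $T_0-s_0$ to $t$, using $d\tau=dt/s$. Since $\int_{T_0-s_0}^t\|\varphi\|^2=C(\tau-\tau_0)$, the Cauchy-Schwarz inequality and \eqref{uz} bound the contribution of the last integral by $C\sqrt\tau$. The constant terms are also bounded by $C\sqrt\tau$, because $\tau\ge1$.
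\end{proof}

\subsection{Construction of the profiles}

\step1{Approximation of the drift $Y$}
For every $j\ge1$ there is $\psi_j\in C_c^\infty(B_1)$ with
\begin{equation}\label{psi}
\int_{B_1}P\,|Y-\kappa\nabla\psi_j|^2\le\frac1j .
\end{equation}
Indeed, multiply $\kappa^{-1}(\log P-|y|^2/4)$ by a cut-off which equals $1$ on $B_{1-2\delta}$, vanishes outside $B_{1-\delta}$ and has gradient $O(1/\delta)$. The resulting integral in \eqref{psi} is $O(\delta^3\log^2\delta)$. This is the only place where $\kappa\ne0$ is used.

\step2{A parabolic distance which is flat near the axis}
Let $\beta$ be smooth and nondecreasing, with $\beta=1$ on $[0,1]$ and $\beta(\xi)=\xi$ for $\xi\ge2$. For $s>0$ set
\[
\rho=s\,\beta(|x|^2/s),\qquad\sigma=\log(1/\rho).
\]
Then $\rho\ge\max\{s,|x|^2/2\}$, and $\sigma=\tau$ on $\{|x|^2\le s\}$. Also $|\partial_t\rho|+|\Delta\rho|\le C$ and $|\nabla\rho|^2\le C\rho$, whence
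\begin{equation}\label{sig}
|\partial_t\sigma|+|\Delta\sigma|+|\nabla\sigma|^2\le Ce^\sigma .
\end{equation}
By parabolic scaling, the set $\{(s,x):\rho<\xi\}$ has measure $c_1\xi^2$. Thus, for Borel functions $G\ge0$,
\begin{equation}\label{coarea}
\int_0^\infty\!\!\int_{\R^2}G(\sigma)\,dx\,ds=2c_1\int_\R G(\sigma)\,e^{-2\sigma}\,d\sigma .
\end{equation}

\step3{The blocks}
Choose integers $n_j\ge j$ such that
\begin{equation}\label{nj}
e^{n_1}>\tau_0,\qquad n_{j+1}>6n_j,\qquad e^{n_j}\ge2\big(1+\|\psi_j\|_{C^2}\big).
\end{equation}
The constants below are independent of $j$ and of this choice. The shells
\[
S_j=\{e^{n_j}\le\sigma\le e^{6n_j}\}
\]
are disjoint subsets of $\mathcal C$. Fix $\chi\in C_c^\infty(1,6)$ and $\chi_1\in C_c^\infty(2,5)$ with values in $[0,1]$, such that $\chi=1$ on $[2,5]$ and $\chi_1=1$ on $[3,4]$. On $S_j$ define
\begin{equation}\label{block}
\Theta_j=e^{\omega_j(\sigma)}-1+\chi_1\Big(\frac{\log\tau}{n_j}\Big)\psi_j\Big(\frac x{\sqrt s}\Big),\qquad \omega_j(\sigma)=7n_j\,\chi\Big(\frac{\log\sigma}{n_j}\Big),
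\end{equation}
and let $\Theta_j=0$ elsewhere. This function is smooth for $t<T_0$.

We have $|\omega_j'|+|\omega_j''|\le C/\sigma$ on $S_j$, so \eqref{sig} gives
\[
\big|(\partial_t+A)(e^{\omega_j(\sigma)}-1)\big|\le Ce^{\omega_j(\sigma)}\,\frac{e^\sigma}\sigma .
\]
On the support of the last term of $\Theta_j$ we have $\sigma=\tau$ and $e^{\omega_j(\sigma)}=e^{7n_j}\ge e^{n_j}\sigma$. By \eqref{nj}, it follows that $\Theta_j\ge0$ and $1+\Theta_j\ge\frac12e^{\omega_j(\sigma)}$ on $S_j$. The operator $\partial_t+A$ applied to that last term is bounded by $C\|\psi_j\|_{C^2}e^\sigma$, which is at most $Ce^{\omega_j(\sigma)}e^\sigma/\sigma$ on its support. Hence each $\Theta_j$ is a profile, and
\[
\frac{|\partial_t\Theta_j+A\Theta_j|}{1+\Theta_j}\le C\,\frac{e^\sigma}\sigma\,1_{S_j}.
\]

\step4{Size of the controls}
For (a) we take $\Theta=\sum_j\Theta_j$. This is a profile: since $\sigma\le\tau$, the sum is finite on $[0,t]\times\overline\Omega$ for each $t<T_0$. For (b) we take $\Theta=\Theta_j$. By \eqref{fTheta}, the associated control vanishes outside the shells involved, and on them
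\[
|f|\le C_0\,e^\sigma/\sigma .
\]
For $\sigma\ge e$ one has $\Phi_*(C_0e^\sigma/\sigma)\le Ce^{2\sigma}/(\sigma\log\sigma)$. Thus \eqref{coarea} gives
\begin{equation}\label{cost}
\int_{S_j}\Phi_*\Big(\frac{C_0e^\sigma}\sigma\Big)\le C\int_{e^{n_j}}^{e^{6n_j}}\frac{d\sigma}{\sigma\log\sigma}=C\log6 .
\end{equation}
In case (b), the controls $f_j$ therefore belong to $L^\infty(Q_c)$, and $\sup_j\int\Phi_*(f_j)<\infty$.

In case (a), the function $\widetilde\Phi(\xi)=\xi^2+\Phi(\xi)$ is nondecreasing and is $o(\Phi_*(\xi))$ at infinity. The minimum of $e^\sigma/\sigma$ on $S_j$ tends to infinity with $n_j$. By \eqref{cost}, we may choose the $n_j$ successively so large that
\[
\int_{S_j}\widetilde\Phi(C_0e^\sigma/\sigma)<2^{-j}\eps .
\]
Then $\int_{Q_c}\widetilde\Phi(|f|)<\eps$.

\step5{Blow-up}
On $\{|x|^2\le s\}$ the terms $e^{\omega_i(\sigma)}$ do not depend on $x$. So at each time, on this ball, $\sqrt s\,\nabla\Theta=\theta\,\nabla\psi_i(y)$ for some $i$ and some $\theta\in[0,1]$. If $e^{3n_j}\le\tau\le e^{4n_j}$, then $i=j$ and $\theta=1$. By \eqref{psi}, in both cases (a) and (b),
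\[
\mathcal E(\tau)\le C\quad\mbox{for all }\tau\ge\tau_0,\qquad\mathcal E(\tau)\le1/j\quad\mbox{for }e^{3n_j}\le\tau\le e^{4n_j}.
\]
For $\tau\in I_j:=[e^{4n_j}-1,e^{4n_j}]$, Lemma \ref{ent} then gives
\[
L\ge\tau-Ce^{3n_j}-\frac\tau{2j}-C\sqrt\tau\ge(1-\delta_j)\tau,\qquad\mbox{with }\delta_j\to0 .
\]
Jensen's inequality yields $\int_\Omega\varphi u^q\ge e^{qL}$, and $\varphi\le Ce^\tau$. Consequently,
\begin{equation}\label{lower}
\int_\Omega u(t)^q\ge c\exp\big((q(1-\delta_j)-1)\tau\big),\qquad\tau\in I_j .
\end{equation}
If $q>1$, the right-hand side tends to infinity with $j$. Since $dt=e^{-\tau}d\tau$, \eqref{lower} also gives
\[
\int_0^{T_0}\!\!\int_\Omega u^q\ge c\int_{I_j}\exp\big((q(1-\delta_j)-2)\tau\big)\,d\tau,
\]
which tends to infinity with $j$ if $q>2$.

By Lemma \ref{stab}, any weak solution on $(0,T)$ with the same control agrees with $(u,v)$ on $[0,T_0)$. In case (a) there is thus no such solution, because $W_2\subset L^\infty(L^2)$. In case (b) we obtain $\|u_j\|_{L^q(Q)}\to\infty$ for all $q>2$. This proves Theorem \ref{T2}.

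\section{Proof of Theorem \ref{T3}}\label{S5}

We use the direct method, as in \cite{BGPR}. Under either assumption $\mathcal F\subset L^{\Phi_*}(Q_c)$, so every $f\in\mathcal F$ has a state, by Theorem \ref{T1}. Let $(u_m,v_m,f_m)$ be a minimizing sequence. Since $\gamma_f>0$ or $\mathcal F$ is bounded, $\{f_m\}$ is bounded in $L^\Psi(Q_c)$.

The set $\{f_m\}$ has uniformly small tails. This is either assumed, or a consequence of
\[
\int_{\{|f_m|>N\}}\Phi_*(f_m)\le\Big(\sup_{\xi>N}\frac{\Phi_*(\xi)}{\Psi(\xi)}\Big)\int_{Q_c}\Psi(f_m).
\]
By Theorem \ref{T1}, the states are bounded in $W_2\times X_2$. Along a subsequence, $f_m\rightharpoonup\tilde f$ in $L^\Psi(Q_c)$, hence in $L^2(Q_c)$, and $\tilde f\in\mathcal F$ because $\mathcal F$ is closed and convex. By Lemma \ref{closed}, a further subsequence of the states converges in $L^2(Q)^2$ to the state $(\tilde u,\tilde v)$ of $\tilde f$. The functional $f\mapsto\int\Psi(f)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. So $J(\tilde u,\tilde v,\tilde f)\le\liminf J(u_m,v_m,f_m)$, which proves Theorem \ref{T3}.

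\medskip
Theorem \ref{T2} shows that the conclusion can fail below the threshold, for instance in $L^2(Q_c)$.

\begin{corollary}\label{noopt}
Assume \eqref{data}, $u_0\not\equiv0$ and $\kappa\ne0$. Let $\Psi$ satisfy \eqref{Psi} and $\Psi(\xi)/\Phi_*(\xi)\to0$ as $\xi\to\infty$. Take $\mathcal F=\{f:\int_{Q_c}\Psi(f)\le1\}$, $\gamma_u=\gamma_f=0$ and $\gamma_v=1$. Then there is $v_d\in L^2(Q)$ for which \eqref{OC} has no global optimal solution.
\end{corollary}

\begin{proof}
Let $f$ and $(u,v)$ be given by Theorem \ref{T2}(a) with $\Phi=\Psi$, $T_0=T$ and $\eps=1$. The controls $f_m=f1_{\{t<T-1/m\}}$ are bounded and belong to $\mathcal F$. Their states $(u_m,v_m)$ agree with $(u,v)$ for $t<T-1/m$. By \eqref{Lady},
\[
\frac d{dt}\|v_m\|^2\le\|u_m\|^2+C(1+\|f\|^2)\|v_m\|^2 .
\]
In view of \eqref{mass}, $\{v_m\}$ is bounded in $L^\infty(L^2)$. Hence $v\in L^\infty(L^2)$ and $v_m\to v$ in $L^2(Q)$.

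For $v_d=v$ the infimum of $J$ is therefore $0$. If it were attained, $v$ would belong to $X_2$. Then \eqref{uW}, applied on $(0,T-1/m)$, would bound $u$ in $L^\infty(L^2)$, contrary to Theorem \ref{T2}(a).
\end{proof}

\section{Proof of Theorem \ref{T4}}\label{S6}

Instead of the abstract multiplier theorem used in \cite{BGPR}, we differentiate the cost along segments. This only requires the weak stability estimate of Lemma \ref{stab} and the uniform bound of Theorem \ref{T1}.

\subsection{The adjoint problem}
Let $I\subset(0,T)$ be an interval of length $\delta$. With all norms taken over $I\times\Omega$, H\"older's inequality and \eqref{Lady} give
\begin{multline*}
\|\kappa\nabla\tilde v\cdot\nabla\lambda+(r-2\mu\tilde u)\lambda+\eta\|_{L^2}+\|\kappa\tilde u\nabla\lambda\|_{L^2}+\|\tilde f\eta\|_{L^{4/3}}\\
\le C\big(\delta^{1/2}+\|\tilde u\|_{L^4}+\|\nabla\tilde v\|_{L^4}+\|\tilde f\|_{L^2}\big)\,\|(\lambda,\eta)\|_{X_2\times V_2}.
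\end{multline*}
The factor in parentheses tends to $0$ with $\delta$, uniformly in the position of $I$. By Theorem \ref{lin}, with time reversed, and the contraction principle, there is $\delta>0$ such that the equations in \eqref{adj} are uniquely solvable in $X_2\times V_2$ on every interval of length at most $\delta$, for any final data in $H^1\times L^2$. Finitely many steps give the unique solution $(\lambda,\eta)\in X_2\times V_2$ on $(0,T)$.

By density, the variational formulation for $\eta$ holds in the form
\begin{equation}\label{etaweak}
\int_Q(\partial_tV+AV-\tilde fV)\,\eta-\kappa\int_Q\tilde u\,\nabla\lambda\cdot\nabla V=\gamma_v\int_Q(\tilde v-v_d)V
\end{equation}
for all $V\in X_2$ with $V(0)=0$.

\subsection{The optimality condition}
The assumption on $\Psi$ implies $L^\Psi(Q_c)\subset L^{\Phi_*}(Q_c)$. Fix $f\in\mathcal F$, and let $k=f-\tilde f$ and $f_\theta=\tilde f+\theta k\in\mathcal F$ for $0<\theta\le1$. Since $|f_\theta|\le|f|+|\tilde f|\in L^{\Phi_*}(Q_c)$, these controls have uniformly small tails. Their states $(u_\theta,v_\theta)$ are thus bounded in $W_2\times X_2$. By Lemma \ref{stab}, the differences $U=u_\theta-\tilde u$ and $V=v_\theta-\tilde v$ satisfy
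\begin{equation}\label{UV}
\|U\|_{L^2(Q)}+\|V\|_{V_2}\le C\theta,\qquad\|U\|_{L^4(Q)}+\|\nabla V\|_{L^4(Q)}\le C .
\end{equation}
They vanish at $t=0$ and solve
\begin{align*}
\partial_tU-\Delta U+\kappa\nabla\cdot(U\nabla\tilde v+\tilde u\nabla V)+(2\mu\tilde u-r)U&=-\kappa\nabla\cdot(U\nabla V)-\mu U^2,\\
\partial_tV+AV-U-\tilde fV&=\theta k(\tilde v+V).
\end{align*}
Test these equations by $\lambda$ and $\eta$, and add. Using \eqref{adj}$_1$ and \eqref{etaweak}, we obtain
\begin{equation}\label{dual}
\gamma_u\int_Q(\tilde u-u_d)U+\gamma_v\int_Q(\tilde v-v_d)V=\theta\int_{Q_c}k\,\tilde v\,\eta+\mathcal R_\theta,
\end{equation}
where
\[
\mathcal R_\theta=\int_QU\,(\kappa\nabla V\cdot\nabla\lambda-\mu U\lambda)+\theta\int_{Q_c}kV\eta .
\]

We claim that $\mathcal R_\theta=o(\theta)$. The last term is at most $\theta\|k\|_{L^2}\|V\|_{L^4}\|\eta\|_{L^4}=O(\theta^2)$ in absolute value. For the other one, let $\Lambda=|\lambda|+|\nabla\lambda|\in L^4(Q)$. By \eqref{UV}, for every $m>0$,
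\[
\big\|(|U|+|\nabla V|)\Lambda\big\|_{L^2(Q)}\le Cm\theta+C\|\Lambda1_{\{\Lambda>m\}}\|_{L^4(Q)} .
\]
Letting $\theta\to0$ and then $m\to\infty$, we see that the left-hand side tends to $0$. As $\|U\|_{L^2(Q)}\le C\theta$, the claim follows.

By convexity, the difference quotients $\theta^{-1}(\Psi(f_\theta)-\Psi(\tilde f))$ are dominated by $\Psi(|\tilde f|+|k|)\in L^1(Q_c)$. Dominated convergence, \eqref{UV} and \eqref{dual} give
\[
\lim_{\theta\downarrow0}\frac{J(u_\theta,v_\theta,f_\theta)-J(\tilde u,\tilde v,\tilde f)}\theta=\int_{Q_c}\big(\gamma_f\Psi'(\tilde f)+\tilde v\,\eta\big)\,k .
\]
Local optimality makes this limit nonnegative. This is \eqref{VI}, and Theorem \ref{T4} is proved.

\end{document}
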